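# Reverse data processing for the empirical risks of learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of a learning algorithm can be bounded by the information its output shares with the empirical risks (Russo and Zou), or by the larger information it shares with the dataset (Xu and Raginsky). We ask how far apart these quantities can be once each is maximized over the data distribution. For every algorithm with sample size $n$ and every loss that distinguishes instances, the second is at most $n+\delta$ times the first, plus $O(n^2\log(2n/\delta))$. The factor $n$ is optimal, and the additive term is optimal up to the logarithm. We also show that the gap can be removed by changing the algorithm: for bounded losses on countable spaces, learning under the two information constraints has polynomially related sample complexities.

## 1 Introduction

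Two mutual informations underlie the information-theoretic approach to generalization. Russo and Zou [1] used $I(\Lambda;W)$, where $W$ is the output of the algorithm and $\Lambda$ is the collection of empirical risks of all hypotheses. Xu and Raginsky [2] used $I(S;W)$, where $S$ is the dataset. They observed that $I(\Lambda;W)\le I(S;W)$ by data processing, with equality when the algorithm reads the data only through $\Lambda$. Algorithms that subsample, split the data or take stochastic gradient steps need not have this property.

Later work has mostly studied the larger quantity. It must be large for proper consistent learners of thresholds [3] and for accurate learners in high-dimensional convex optimization [4]. Its boundedness is connected to the Littlestone dimension [5] and to differential privacy and replicability [6], and the last two notions have polynomially related sample complexities [7, 8]. These results concern the dependence of $W$ on the whole dataset. They leave open the possibility that an algorithm can escape such limitations by keeping only $I(\Lambda;W)$ small. We are not aware of an earlier general inequality in the reverse direction.

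In this paper we determine the extent of this possibility. For a single data distribution there is no reverse inequality. Between the worst-case values over distributions there is one, with a factor that can be taken arbitrarily close to $n$ and with no dependence on the instance space or the hypothesis space. Examples show that the factor $n$ and an additive term of order $n^2$ are both needed. We then convert any accurate algorithm with bounded $I(\Lambda;W)$ into one with arbitrarily small $I(S;W)$, using polynomially many instances. The conversion relies on the goal being risk minimization: for other statistical tasks, the two constraints can lead to exponentially different sample complexities.

Our proofs draw on several known ideas. The reverse inequality uses random coding with a codebook shared by all senders, as in multiple access [9], and a variational bound of the contrastive type [10]. The codebook plays a role similar to the supersamples of [11, 12]. The conversion uses the randomized rounding and thresholds of [13], and combines correlated sampling [14] with a search for frequent outputs, as in [7, 8, 15]. Stable recovery of subspaces has been studied under differential privacy [16]. Our version uses the uncrossing argument behind principal partitions [17].

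We now fix the notation, following [2]. There are an instance space $\mathsf Z$, a hypothesis space $\mathsf W$ and a loss $\ell:\mathsf W\times\mathsf Z\to\mathbb R^+$. An algorithm is a Markov kernel $P_{W|S}$, applied to $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. The population and empirical risks are
$$L_\mu(w)=\mathbb E[\ell(w,Z_1)],\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),$$
and $\Lambda=(L_S(w))_{w\in\mathsf W}$. An algorithm is *$\alpha$-accurate* if $\mathbb E[L_\mu(W)]\le\inf_wL_\mu(w)+\alpha$ for every $\mu$. Logarithms are natural, and we write $I_\mu$ when the data distribution needs to be displayed.

We assume throughout that distinct instances have distinct loss functions, and identify $z$ with the vector $\ell(\cdot,z)\in\mathbb R^{\mathsf W}$. Then
$$\Lambda=\frac{Z_1+\dots+Z_n}{n}.\tag{1}$$
Without this assumption, an algorithm could report features that never enter the loss, and no comparison would be possible. For the existence statements in Section 4 it costs nothing, since each instance can first be replaced by a fixed representative with the same loss function.

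## 2 Two notions of stability in mutual information

For $\ell\in[0,1]$, the bounds of [1, 2] read
$$\big|\mathbb E[L_\mu(W)-L_S(W)]\big|\le\sqrt{\frac{I(\Lambda;W)}{2n}}\le\sqrt{\frac{I(S;W)}{2n}}.\tag{2}$$
Since $\mu$ is unknown, the guarantees they give for an algorithm are governed by the two capacities
$$C_\Lambda\triangleq\sup_\mu I_\mu(\Lambda;W),\qquad C_S\triangleq\sup_\mu I_\mu(S;W).$$
The condition $C_S\le\varepsilon$ is called $\varepsilon$-stability in input-output mutual information in [2]. In $C_\Lambda$ we take the supremum over finitely supported $\mu$ only. This strengthens our upper bounds and avoids choosing a $\sigma$-algebra on $\mathbb R^{\mathsf W}$.

The suprema are essential to the question. Consider the mean estimation problem
$$\mathsf Z=\{0,\dots,N-1\},\qquad\mathsf W=[0,1],\qquad\ell(w,z)=\frac zN(1-w)^2+\Big(1-\frac zN\Big)w^2.\tag{3}$$
In this example we continue to treat instances as integers. The excess risk of $w$ is $(w-\mathbb E[Z_1]/N)^2$, and $\Lambda$ is equivalent to the integer $\Sigma=Z_1+\dots+Z_n$.

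Let $\mu$ be uniform, $n\ge2$ and $W=Z_1/N$. Then $I(S;W)=\log N$. On the other hand $I(\Lambda;W)\le\log n$, because $\Sigma\bmod N$ is independent of $Z_1$ and $\lfloor\Sigma/N\rfloor$ takes at most $n$ values. So for a fixed $\mu$ the gap is unbounded.

For a known $\mu$, the gap is also easy to remove, by drawing the output from $P_{W|\Lambda}$ instead of $P_{W|S}$. However, $P_{W|\Lambda}$ depends on $\mu$, so this does not define a learning algorithm.

## 3 Upper-bounding $C_S$ via $C_\Lambda$

### 3.1 A sparsification estimate

In view of (1), the underlying problem concerns averages of i.i.d. vectors. The next lemma shows that, for any channel, the input distribution can be thinned so that the average of the inputs retains about a $1/n$ fraction of the original mutual information.

**Lemma 1** (proved in Appendix A). *Let $\mu$ be a finitely supported distribution on a real vector space, let $P_{W|S}$ be a kernel from $(\operatorname{supp}\mu)^n$ to a finite set, and define $\Lambda$ by (1). For every $\delta\in(0,1]$, there is a distribution $\mu'$ with $\operatorname{supp}\mu'\subset\operatorname{supp}\mu$ such that*
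$$I_{\mu'}(\Lambda;W)\ge\frac{I_\mu(S;W)}{n+\delta}-5n\log\frac{5n}\delta .$$

To see where the factor comes from, suppose that $\mu$ is uniform on $N$ points, and keep about $N^{1/n}$ of them at random. The surviving points are so few that a sum of $n$ of them nearly identifies its terms. Each instance still has a $1/n$ fraction of its original entropy. The proof carries this out for all sizes of atoms at once, and shows that the same fraction of the mutual information survives.

### 3.2 The reverse inequality

**Theorem 1.** *For every learning algorithm with sample size $n$ and every $\delta\in(0,1]$,*
$$C_\Lambda\le C_S\le(n+\delta)\Big(C_\Lambda+5n\log\frac{5n}\delta\Big).\tag{4}$$

*Proof.* The first inequality is data processing. For the second, recall that $I_\mu(S;W)$ is the supremum of $I_\mu(S;\widetilde W)$ over finite quantizations $\widetilde W$ of $W$. Quantization does not increase $C_\Lambda$, so we may assume that the output takes finitely many values. Then
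$$I_\mu(S;W)=H\Big(\int P_{W|S=s}\,\mu^{\otimes n}({\rm d}s)\Big)-\int H(P_{W|S=s})\,\mu^{\otimes n}({\rm d}s).$$
Replace $\mu$ by the empirical distribution of $M$ independent draws from it. The integrals become V-statistics of bounded functions, and converge in probability to their original values as $M\to\infty$. It therefore suffices to bound $I_\mu(S;W)$ for finitely supported $\mu$, which Lemma 1 does. ∎

**Corollary 1.** *An algorithm has finite $C_\Lambda$ if and only if it has finite $C_S$. If $C_\Lambda\le2n$, then $C_S=O(n^2\log 2n)$.*

The condition $C_\Lambda\le 2n$ covers every case in which the first bound in (2) is nontrivial for all $\mu$. The corollary also shows that finiteness of $C_\Lambda$ does not depend on the loss, as long as the loss distinguishes instances. Further, by (4), any lower bound on $C_S$ that diverges with the size of the problem at fixed $n$ gives a divergent lower bound on $C_\Lambda$.

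### 3.3 Tightness

Both terms in (4) are needed, even for accurate algorithms in one dimension.

**Theorem 2** (proved in Appendix B). *Problem (3) admits deterministic $O(1/n)$-accurate algorithms with the following capacities.*

*(a) For all $n$ and $N$, there is one with $C_S=n\log N$ and $C_\Lambda\le\log(nN)$.*

*(b) For all large $n$ and a suitable $N$, there is one with $C_S\ge n^2/1000$ and $C_\Lambda\le2\log n+1$.*

Letting $N\to\infty$ in (a) shows that no factor below $n$ is possible in (4), whatever function of $n$ is added. Part (b) shows that the additive term is optimal up to a logarithmic factor, which we leave unresolved. For the algorithm in (b), the first bound in (2) is $O(\sqrt{\log n/n})$ under every distribution, while the second can be of order $\sqrt n$.

## 4 Learning algorithms with small $C_S$ from algorithms with small $C_\Lambda$

By Theorem 2, making $C_S$ small may require a different algorithm. We now construct one. In Sections 4.1 and 4.2, $\mathsf Z$ and $\mathsf W$ are countable and $\ell\in[0,1]$. We make no claim of computational efficiency.

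### 4.1 Replicable estimation

The construction uses procedures that take a random seed in addition to the data. We say that such a procedure *finds an object replicably, with failure probability $\rho$*, if with probability at least $1-\rho$ its output has the stated properties and equals a value determined by the seed and the data distribution alone. This is a form of the replicability of [13].

The basic example, from [13], is the estimation of the means of $k$ functions with values in $[0,1]$. Round each empirical mean down to a grid of spacing $\eta$ with a uniformly random offset. With $M$ instances, the probability that a grid point separates an empirical mean from the true mean is at most $1/(\eta\sqrt M)$. Hence $\lceil(k/\eta\rho)^2\rceil$ instances suffice to find all $k$ means replicably to within $\eta$.

We also need to locate the low-dimensional part of a distribution.

**Lemma 2** (proved in Appendix C). *Let $\gamma,\rho\in(0,1)$. From $\operatorname{poly}(1/\gamma,1/\rho)$ draws of an unknown, countably supported distribution $\mu$ on a real vector space, one can find replicably, with failure probability $\rho$, a subspace $V$ spanned by at most $2/\gamma$ points of the support such that*
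$$\mu(U\setminus V)\le\gamma(\dim U-\dim V)\quad\text{for every finite-dimensional subspace }U\supset V.\tag{5}$$

By mapping the elements of a countable set to linearly independent vectors, we can also use Lemma 2 to find replicably a list of at most $2/\gamma$ elements that includes every atom of mass greater than $\gamma$.

### 4.2 Conversion of a learning algorithm

**Theorem 3** (proved in Appendix D). *There is a universal constant $c$ with the following property. Suppose that some $\alpha$-accurate algorithm with sample size $n$ has $C_\Lambda\le\varepsilon$. Then for every $\delta\in(0,1)$, there is a $(2\alpha+\delta)$-accurate algorithm with $C_S\le\delta$ and sample size at most $(2ne^\varepsilon/\delta)^c$.*

The construction separates the instances into two kinds, using the subspace $V$ of Lemma 2.

The instances outside $V$ are typically linearly independent modulo $V$, even in a pool much larger than $n$. Under the empirical distribution of such a pool they can be recovered from $\Lambda$. The bound on $C_\Lambda$ therefore limits how much the output can depend on them.

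The instances inside $V$ may be leaked freely by the given algorithm. However, they affect the population risk only through their total mass and their mean, which is a vector of polynomial dimension. We estimate these replicably and replace the instances in $V$ by synthetic ones with nearly the same mean. The distribution may change greatly, but every population risk is approximately preserved.

Let $n_\Lambda(\alpha)$ and $n_S(\alpha)$ be the smallest sample sizes of $\alpha$-accurate algorithms with $C_\Lambda\le1$ and with $C_S\le1$, respectively. Taking $\varepsilon=1$ and $\delta=\alpha$ gives the following.

**Corollary 2.** *For a universal constant $c'$, every learning problem as above and every $\alpha\in(0,1)$,*
$$n_\Lambda(3\alpha)\le n_S(3\alpha)\le\big(2n_\Lambda(\alpha)/\alpha\big)^{c'}.$$

In particular, the two notions of stability define the same class of learnable problems. We have not optimized the exponent, and do not know whether the dependence on $n_\Lambda$ can be made linear.

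### 4.3 Tasks other than risk minimization

Theorem 1 holds for any channel, whereas Theorem 3 uses the fact that the quality of a hypothesis is determined by $\mathbb E[\Lambda]$. This distinction is necessary. Let $\mathsf Z=\{0,\dots,N-1\}$ with $N$ divisible by $4$, let $\Lambda$ be the sample mean, and consider the task of returning a point of $\operatorname{supp}\mu$ with probability at least $3/4$.

The algorithm $W=Z_1$ solves this task. By independence and symmetry, $nI(\Lambda;Z_1)\le I(\Lambda;S)\le\log(nN)$. Thus $O(\log N)$ instances suffice for $C_\Lambda\le1$.

Now take any algorithm for the task, and let $\mu$ be uniform on a uniformly random subset of size $N/4$. Given $S$, a point not appearing in $S$ belongs to the support with probability at most $1/4$. Hence, for some $\mu$ of this form, $W$ appears in $S$ with probability at least $1/2$. It appears in an independent copy of $S$ with probability at most $4n/N$. Data processing for relative entropy gives
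$$I_\mu(S;W)\ge\frac12\log\frac N{4n}-\log2 .$$
So $C_S\le1$ requires $n\ge N/120$, which is exponentially larger.

## Appendix A: Proof of Lemma 1

Set
$$\theta=\frac1{n+\delta/2},\qquad\eta=1-n\theta=\frac{\delta\theta}2,\qquad T=\Big\lceil\frac{2n^3}\delta\Big\rceil .$$
For integers $k\ge0$, let $\mathsf Z_k=\{z:e^{-k-1}<\mu(z)\le e^{-k}\}$ and $\pi_k=\mu(\mathsf Z_k)$, discarding empty classes. Let $M_k=\lceil\pi_ke^{\theta k}\rceil$.

An *index* is a triple $v=(k,l,j)$ with $l\in[M_k]$ and $j\in[T]$. Give it probability $p(v)=\pi_k/(M_kT)$, so that
$$p(v)\le\frac{e^{-\theta k}}T,\qquad\frac1{p(v)}\le T\Big(e^{\theta k}+\frac1{\pi_k}\Big).\tag{A.1}$$
Independently for each index, draw $R_v\sim\mu(\cdot\mid\mathsf Z_k)$. Each atom of $R_v$ has probability at most $b(v)\triangleq\min\{1,e^{-k}/\pi_k\}$.

Draw $U=(U_1,\dots,U_n)\sim p^{\otimes n}$ independently of the codebook $R=(R_v)$. Put $Z_i=R_{U_i}$, and generate $W$ from $S$ by the given kernel. Conditionally on $R$, the instances are i.i.d. with law $\mu_R=\sum_vp(v)\delta_{R_v}$. Therefore some realization $\mu'$ of $\mu_R$ satisfies
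$$I_{\mu'}(\Lambda;W)\ge I(\Lambda;W|R)\ge I(U;W|R)-H(U|\Lambda,R).\tag{A.2}$$
We bound the last two terms separately.

**Lemma A.1.** $I(U;W|R)\ge I_\mu(S;W)/(n+\delta)-n\log4$.

*Proof.* Let $Y_i=(W,Z_1,\dots,Z_{i-1})$. Using the original experiment with $S\sim\mu^{\otimes n}$, define
$$r_i(z,y)=\frac{\mathbb P_\mu[Z_i=z\mid Y_i=y]}{\mu(z)},\qquad f_i=\max\{1,r_i\}^\theta .$$
These functions are defined at every value of $Y_i$ that can occur in the codebook experiment, because $\mu_R\ll\mu$. By the chain rule and independence, $I_\mu(S;W)=\sum_i\mathbb E_\mu\log r_i(Z_i,Y_i)$.

In the codebook experiment, the chain rule gives
$$I(U;W|R)=\sum_iI(U_i;W,U_1,\dots,U_{i-1}|R)\ge\sum_iI(U_i;Y_i|R).$$
Apply the Donsker–Varadhan inequality to the law of $U_i$ given $(Y_i,R)$, with reference law $p$:
$$I(U_i;Y_i|R)\ge\mathbb E\log f_i(Z_i,Y_i)-\mathbb E\log\sum_vp(v)f_i(R_v,Y_i).\tag{A.3}$$

The third coordinates of $U_1,\dots,U_n$ are distinct with probability at least $1-n^2/(2T)\ge1-\delta/(4n)$. This event is independent of the other coordinates, and conditionally on it $S\sim\mu^{\otimes n}$. Since $\log f_i\ge\max\{0,\theta\log r_i\}$, we obtain
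$$\sum_i\mathbb E\log f_i(Z_i,Y_i)\ge\Big(1-\frac\delta{4n}\Big)\theta\,I_\mu(S;W)\ge\frac{I_\mu(S;W)}{n+\delta}.$$

For the last term of (A.3), condition on $(U,S,W)$. The codewords whose indices do not appear in $U$ keep their original laws. Their expected contribution to the sum is at most
$$\sum_z\mu(z)f_i(z,Y_i)\le\sum_z\mu(z)\big(1+r_i(z,Y_i)\big)=2 .$$
For each of the at most $n$ remaining indices, the bound $r_i(z,y)\le1/\mu(z)$ and (A.1) give $p(v)f_i(R_v,Y_i)\le e^\theta/T$. The expected sum is thus at most $2+ne/T\le4$, and Jensen's inequality completes the proof. ∎

**Lemma A.2.** $H(U|\Lambda,R)\le n\log\big[(n+2T)(2+2/\eta)^2\big]$.

*Proof.* For a tuple $u$ of indices, write $\Lambda(u)=\frac1n\sum_iR_{u_i}$. Let $U'$ be an independent copy of $U$. By Bayes' rule, followed by Jensen's inequality over $R$,
$$H(U|\Lambda,R)=\mathbb E\log\frac{\mathbb P[\Lambda(U')=\Lambda(U)\mid U,R]}{\prod_ip(U_i)}\le\mathbb E\log\frac{\mathbb P[\Lambda(U')=\Lambda(U)\mid U]}{\prod_ip(U_i)}.\tag{A.4}$$

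For tuples $u,u'$, let $A(u,u')$ be the set of positions $i$ such that $u_i$ occurs equally often in $u$ and in $u'$. If $i\notin A(u,u')$, then the equation $\Lambda(u)=\Lambda(u')$ determines $R_{u_i}$ from the other codewords. It therefore holds with probability at most $b(u_i)$. There are at most $n$ such positions and $b\le1$, so
$$\mathbb P[\Lambda(u)=\Lambda(u')]\le\prod_{i\notin A(u,u')}b(u_i)^{1/n}.$$
For a fixed $A\subset[n]$, the event $A(u,U')=A$ requires the indices $u_i$, $i\in A$, to appear at distinct positions of $U'$. Its probability is at most $\prod_{i\in A}np(u_i)$. Summing over $A$ gives
$$\mathbb P[\Lambda(U')=\Lambda(u)]\le\prod_{i=1}^n\big(np(u_i)+b(u_i)^{1/n}\big).$$
Together with (A.4), this yields
$$H(U|\Lambda,R)\le n\,\mathbb E\log\Big(n+\frac{b(U_1)^{1/n}}{p(U_1)}\Big).\tag{A.5}$$

For an index $v$ in class $k$, put $x=e^{-\eta k}/\pi_k$ and $y_k=e^{-\eta k/2}/\pi_k$. Then $b(v)^{1/n}=\min\{1,e^{-\theta k}x^{1/n}\}$. Consider the two quantities $b(v)^{1/n}e^{\theta k}$ and $b(v)^{1/n}/\pi_k$. If $x\le1$, both are at most $1$, because $\eta\le\theta$. If $x>1$, both are at most $1/\pi_k\le x/\pi_k=y_k^2$. In either case, (A.1) gives
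$$\frac{b(v)^{1/n}}{p(v)}\le2T(1+y_k)^2 .$$
Since $\sum_k\pi_ky_k\le\sum_{k\ge0}e^{-\eta k/2}\le1+2/\eta$, Jensen's inequality bounds the expectation in (A.5) by $\log(n+2T)+2\log(2+2/\eta)$. ∎

Finally, $n+2T\le7n^3/\delta$ and $2+2/\eta=4+4n/\delta\le8n/\delta$. The two error terms in (A.2) therefore add up to at most $n\log(1792\,n^5/\delta^3)\le5n\log(5n/\delta)$. This proves Lemma 1. ∎

## Appendix B: Proof of Theorem 2

Let $F=\lfloor\Sigma/N\rfloor\in\{0,\dots,n-1\}$. Given a finite-valued statistic $X$ of $S$, let $W$ be a point of $[F/n,(F+1)/n)$ whose position in this interval encodes $X$ injectively. Then $W$ is equivalent to $(F,X)$. The point $\Sigma/(nN)$ lies in the same interval and has variance at most $1/(4n)$, so the algorithm is $O(1/n)$-accurate.

For (a), take $X=S$. Then $C_S=\sup_\mu H(S)=n\log N$, and $I(\Lambda;W)\le H(\Sigma)\le\log(nN)$.

For (b), let $m=\lfloor n/3\rfloor$, $N=\lceil e^{m/100}\rceil$ and $\chi_a(z)=e^{2\pi\mathrm iaz/N}$. Say that $S$ *passes* if
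$$\Big|\frac1m\sum_{i=1}^m\chi_a(Z_i)\Big|\le\frac14\qquad\text{for all }a=1,\dots,N-1 .$$
Take $X=(Z_{m+1},\dots,Z_{2m})$ if $S$ passes, and $X=\perp$ otherwise.

Under the uniform distribution, Hoeffding's inequality for the real and imaginary parts shows that $S$ fails with probability at most $4Ne^{-m/64}=o(1)$. Hence, for large $n$,
$$C_S\ge H(X)\ge(1-o(1))\,m\log N\ge n^2/1000 .$$

Now let $\mu$ be arbitrary. Suppose first that $|\mathbb E\chi_a(Z_1)|>1/2$ for some $a\ne0$. Projecting onto the direction of this mean and applying Hoeffding's inequality, we see that $S$ passes with probability at most $e^{-m/32}$. For large $n$,
$$I(\Lambda;W)\le H(F)+H(X)\le\log n+\log2+e^{-m/32}m\log N\le\log n+1 .$$

Otherwise, let $Y=\sum_{i>2m}Z_i\bmod N$. Relative entropy is at most the $\chi^2$-divergence, so Parseval's identity gives
$$\log N-H(Y)\le\sum_{a=1}^{N-1}|\mathbb E\chi_a(Z_1)|^{2(n-2m)}\le N4^{-m}\le1 .$$
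As $X$ is a function of the first $2m$ instances, $H(\Sigma|X)\ge H(Y)$. Therefore
$$I(\Lambda;W)=H(\Sigma)-H(\Sigma|X,F)\le\log(nN)-H(Y)+\log n\le2\log n+1 .\qquad∎$$

## Appendix C: Proof of Lemma 2

The seed is a number $t$ uniform on $[\gamma/2,\gamma]$. For finite-dimensional subspaces $U$, let
$$\Phi(U)=\mu(U)-t\dim U,\qquad\Phi^*=\sup_U\Phi(U).$$
Put $d=\lfloor2/\gamma\rfloor$. Since $\Phi(\{0\})\ge0$, the supremum can be restricted to $\dim U\le d$. The procedure maximizes the empirical version of $\Phi$ over these subspaces.

Let $a_j=\sup_{\dim U=j}\mu(U)$ for each dimension $j\le2d$ that occurs, and let $\eta=\rho\gamma/(4(2d+1)^2)$. Call $t$ *good* if the numbers $a_j-tj$ differ pairwise by at least $\eta$. Each pair excludes an interval of length at most $2\eta$, so $t$ is good with probability at least $1-\rho/2$. For good $t$ there is a dimension $j^*\le d$ such that every subspace of any other dimension up to $2d$ has $\Phi\le\Phi^*-\eta$.

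Suppose that two distinct subspaces $U,U'$ of dimension at most $d$ both have $\Phi>\Phi^*-\eta$. Both then have dimension $j^*$, while $U\cap U'$ and $U+U'$ do not. The inclusion $U\cup U'\subset U+U'$ and the dimension formula give
$$2\Phi^*-2\eta\ge\Phi(U\cap U')+\Phi(U+U')\ge\Phi(U)+\Phi(U')>2\Phi^*-2\eta,$$
a contradiction. So exactly one subspace $V$ of dimension at most $d$ has $\Phi(V)>\Phi^*-\eta$, and it attains $\Phi^*$. Maximality implies (5). It also implies that $V$ is spanned by the support points it contains.

The subspaces of dimension at most $d$ form a class of VC dimension at most $d$, because among any $d+1$ points of such a subspace one lies in the span of the others. By the VC inequality, with $\operatorname{poly}(d,1/\eta,1/\rho)$ draws all their empirical masses are within $\eta/3$ of the true masses with probability at least $1-\rho/2$. On this event, for good $t$, the procedure returns $V$. ∎

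## Appendix D: Proof of Theorem 3

Let $\mathcal A$ be the given algorithm, and set
$$\tau=\frac{e^{-2-6\varepsilon}}6,\qquad T=\Big\lceil\frac{2n^2}\tau\Big\rceil,\qquad\gamma=\frac1{6T^2},\qquad\rho=\frac{\delta^2}{72}.$$
We first describe a replicable procedure in four steps. Each step uses fresh data and a fresh seed, and has failure probability $\rho$. In analyzing a step, we assume that the preceding steps have succeeded. If an instruction cannot be carried out, the procedure returns a fixed hypothesis $w_0$.

**Step 1: the subspace.** Apply Lemma 2 to $\mu$ with parameter $\gamma$, obtaining a subspace $V\subset\mathbb R^{\mathsf W}$ of dimension $d\le2/\gamma$.

**Step 2: the synthetic distribution.** Suppose that $d\ge1$. By a fixed rule, choose $w_1,\dots,w_d\in\mathsf W$ such that
$$\|v\|_\infty\le2\sum_{j=1}^d|v(w_j)|\qquad\text{for all }v\in V.\tag{D.1}$$
To see that this is possible, take a basis $v_1,\dots,v_d$ of $V$. These functions are bounded and linearly independent, so the supremum of $|\det(v_i(w_j))|$ is finite and positive. By Cramer's rule, any choice attaining half of the supremum satisfies (D.1).

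Let $p=\mu(V)$, $u_j=\mathbb E[\ell(w_j,Z_1)\mathbf 1\{Z_1\in V\}]$ and $\eta=\delta/(64d)$. Find replicable estimates $\hat p,\hat u_j$ to within $\eta$. By a fixed rule, choose a finitely supported distribution $\nu$ on $\mathsf Z\cap V$ with
$$|\hat pL_\nu(w_j)-\hat u_j|\le3\eta\qquad\text{for all }j.$$
If $p>0$, a finite truncation of $\mu(\cdot\mid V)$ qualifies. If $p=0$, any $\nu$ does.

Let $\phi$ be the random map that fixes each instance outside $V$ and replaces each instance in $V$ by a fresh draw from $\nu$. If $d=0$, let $\phi$ be the identity. Let $\mu'$ be the image of $\mu$ under $\phi$. The function $L_{\mu'}-L_\mu$ belongs to $V$ and is at most $4\eta$ in absolute value at each $w_j$. By (D.1), $\|L_{\mu'}-L_\mu\|_\infty\le\delta/8$. Hence every member of
$$G\triangleq\Big\{w:L_{\mu'}(w)\le\inf_{w'}L_{\mu'}(w')+2\alpha\Big\}$$
has excess risk at most $2\alpha+\delta/4$ under $\mu$.

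**Step 3: a list that meets $G$.** For $s\in\mathsf Z^n$, let $P_s$ be the law of the output obtained by applying $\phi$ to each entry of $s$, permuting the entries uniformly at random, and running $\mathcal A$. Since $\mathcal A$ is $\alpha$-accurate under $\mu'$, Markov's inequality gives
$$\mathbb E[P_S(G)]\ge1/2\qquad\text{for }S\sim\mu^{\otimes n}.\tag{D.2}$$

Let $\xi=(E_w)_{w\in\mathsf W}$ consist of i.i.d. standard exponential variables, and set $h(s,\xi)=\arg\min_wE_w/P_s(w)$, as in [14]. If $P_s(w)$ and $P_{s'}(w)$ are positive, conditioning on $E_w$ gives
$$\mathbb P[h(s,\xi)=h(s',\xi)=w]=\bigg(\sum_{w'}\max\Big\{\frac{P_s(w')}{P_s(w)},\frac{P_{s'}(w')}{P_{s'}(w)}\Big\}\bigg)^{-1}\ge\frac{P_s(w)P_{s'}(w)}{P_s(w)+P_{s'}(w)}.\tag{D.3}$$
The bound on $C_\Lambda$ enters through the following lemma.

**Lemma D.1.** *For independent $S,S'\sim\mu^{\otimes n}$, we have $\mathbb P[h(S,\xi)=h(S',\xi)\in G]\ge\tau$.*

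*Proof.* Draw a pool $R=(R_1,\dots,R_T)\sim\mu^{\otimes T}$. Let $\mathcal E$ be the event that the entries of $R$ outside $V$ are linearly independent modulo $V$. Applying (5) to $V+\operatorname{span}(R_1,\dots,R_{j-1})$ for each $j$ gives $\mathbb P[\mathcal E^c]\le\gamma T^2/2=1/12$.

For now, draw $S$ and $S'$ from the pool by choosing $2n$ independent uniform indices. Fix a pool in $\mathcal E$. The input passed to $\mathcal A$ is then i.i.d. from a finitely supported distribution, so its empirical risks $\Lambda$ and the output $W\sim P_S$ satisfy $I(\Lambda;W)\le\varepsilon$.

By linear independence, $\Lambda$ modulo $V$ determines the multiset of entries of $S$ outside $V$. The law $P_S$ depends on $S$ only through this multiset. Consequently, for this pool,
$$I(S;W)\le\varepsilon .$$

Still fixing the pool, let $Q_R=\mathbb E[P_S]$. For $w$ with $Q_R(w)>0$, put $X_w=P_S(w)/Q_R(w)$ and $k_w=\mathbb E[X_w\log X_w]$. Then $\mathbb EX_w=1$, $k_w\ge0$ and $\sum_wQ_R(w)k_w\le\varepsilon$. Jensen's inequality under the measure with density $X_w$, together with $x\log(1+1/x)\le1$, gives
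$$\mathbb E\frac{X_w}{1+X_w}\ge\exp\big(-\mathbb E[X_w\log(1+X_w)]\big)\ge e^{-1-k_w}.$$
Using (D.3), the inequality $x+x'\le(1+x)(1+x')$, and the independence of $S$ and $S'$ given the pool, we get
$$\mathbb P[h(S,\xi)=h(S',\xi)\in G\mid R]\ge\sum_{w\in G}Q_R(w)e^{-2-2k_w}\ge\psi(Q_R(G)).$$
Here $\psi(x)=xe^{-2-2\varepsilon/x}$ with $\psi(0)=0$, and the last step is again Jensen's inequality.

We now average over the pool. Conditionally on the chosen indices being distinct, the instances are i.i.d. with law $\mu$. So (D.2) gives
$$\mathbb E[Q_R(G)\mathbf 1_{\mathcal E}]\ge\frac12-\frac{n^2}{2T}-\frac1{12}\ge\frac13 .$$
The function $\psi$ is convex and increasing, so the event in the lemma has probability at least $\psi(1/3)=2\tau$ in the pool experiment. The $2n$ indices fail to be distinct with probability at most $2n^2/T\le\tau$. Subtracting this proves the lemma. ∎

Let $q_\xi$ be the law of $h(S,\xi)$ for fixed $\xi$ and $S\sim\mu^{\otimes n}$. By Lemma D.1,
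$$\mathbb E\max_{w\in G}q_\xi(w)\ge\mathbb E\sum_{w\in G}q_\xi(w)^2\ge\tau .$$
Hence, with probability at least $\tau/2$, some $w\in G$ has $q_\xi(w)>\tau/2$.

Include $M=\lceil(2/\tau)\log(1/\rho)\rceil$ independent copies of $\xi$ in the seed. For each copy, use the list form of Lemma 2, with failure probability $\rho/M$, to find a list containing all atoms of $q_\xi$ of mass greater than $\tau/2$. Each draw from $q_\xi$ costs $n$ instances. The union of the lists has at most $4M/\tau$ members. Apart from an additional event of probability at most $\rho$ over the seed, it meets $G$.

**Step 4: selection.** Estimate the population risks of the listed hypotheses replicably to within $\delta/8$, and return one with the smallest estimate, breaking ties by a fixed rule. If the list meets $G$, the output has excess risk at most $2\alpha+\delta/2$.

**The final algorithm.** Run the four steps twice, with the same seed and independent data. Return the common output if the runs agree, and $w_0$ otherwise. Limiting information by requiring agreement between runs is also the idea of [5].

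The sample size is polynomial in $n$, $e^\varepsilon$ and $1/\delta$. The runs disagree with probability at most $8\rho$, and the expected excess risk is at most $2\alpha+\delta/2+9\rho\le2\alpha+\delta$.

It remains to bound the information. Given the whole seed $\zeta$, let $q$ be the law of the output of one run, and let $r=1-\sum_wq(w)^2$ be the probability of disagreement. Treating disagreement as a separate symbol can only increase the entropy of the output. Since $x\log(1/x)\le1-x$, this entropy is at most
$$\sum_wq(w)^2\log\frac1{q(w)^2}+r\log\frac1r\le2r+r\log\frac1r\le3\sqrt r .$$
The seed is independent of the dataset $S$ of the final algorithm. Therefore, for every $\mu$,
$$I(S;W)\le I(S;W|\zeta)\le H(W|\zeta)\le3\sqrt{8\rho}=\delta .\qquad∎$$

## References

[1] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inform. Theory*, 2020.

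[2] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *NIPS*, 2017.

[3] R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff, "Learners that use little information," in *ALT*, 2018.

[4] R. Livni, "Information theoretic lower bounds for information theoretic upper bounds," in *NeurIPS*, 2023.

[5] A. Pradeep, I. Nachum, and M. Gastpar, "Finite Littlestone dimension implies finite information complexity," in *ISIT*, 2022.

[6] S. Moran, H. Schefler, and J. Shafer, "The Bayesian stability zoo," in *NeurIPS*, 2023.

[7] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *STOC*, 2023.

[8] A. Kalavasis, A. Karbasi, S. Moran, and G. Velegkas, "Statistical indistinguishability of learning algorithms," in *ICML*, 2023.

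[9] Y. Polyanskiy, "A perspective on massive random-access," in *ISIT*, 2017.

[10] B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker, "On variational bounds of mutual information," in *ICML*, 2019.

[11] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," in *COLT*, 2020.

[12] M. Haghifam, J. Negrea, A. Khisti, D. M. Roy, and G. K. Dziugaite, "Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms," in *NeurIPS*, 2020.

[13] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *STOC*, 2022.

[14] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables," arXiv preprint, 2019.

[15] B. Ghazi, R. Kumar, and P. Manurangsi, "User-level differentially private learning via correlated sampling," in *NeurIPS*, 2021.

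[16] V. Singhal and T. Steinke, "Privately learning subspaces," in *NeurIPS*, 2021.

[17] S. Fujishige, "Theory of principal partitions revisited," in *Research Trends in Combinatorial Optimization*. Springer, 2009.
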